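# The optimal dimension-free rate of best-response methods for Lipschitz monotone variational inequalities on bounded sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, projection-free algorithms are analyzed for variational inequalities on a closed convex set of finite diameter $D$ in a real Hilbert space. The operator is observed only through its best responses, and these are assumed to be the best responses of some monotone $L$-Lipschitz operator $A$. We prove that the Frank–Wolfe (fictitious play) iteration with step $1/(n+1)$ brings the gap of $A$ at the last iterate below $29LD^2/\ln(n+1)$. We also prove that, in high dimension, no method using only best responses improves on this order, even with randomization. A variant with a look-ahead step obeys the same bound and has rate $O(1/n)$ on strongly convex sets. The argument also gives a strongly convergent projection-free method for bilevel problems on bounded sets with a Lipschitz monotone lower level and a Lipschitz strongly monotone upper level. Finally, it shows that fictitious play finds an $\varepsilon$-equilibrium of a zero-sum game with $d$ pure strategies and payoffs in $[-1,1]$ within $d^{O(1/\varepsilon)}$ rounds.

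## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $M,F:C\to\mathcal H$. The variational inequality problem is to
$$\text{find } x\in C \text{ with } \langle Mx,u-x\rangle\ge0\quad\forall u\in C. \tag{VIP}$$
Its solution set is denoted by $\mathrm{VI}(C,M)$. The bilevel problem is to
$$\text{find } x\in \mathrm{VI}(C,M) \text{ with } \langle Fx,u-x\rangle\ge0\quad\forall u\in \mathrm{VI}(C,M). \tag{BVIP}$$

The subgradient extragradient methods of [1] for (BVIP) pursue three aims: fewer projections onto $C$, no knowledge of a Lipschitz constant, and operators that need not be monotone. They still require a projection and a step size rule in each iteration. The recent fast methods of [2] also use projections or resolvents.

The examples of [1] suggest going further. Both of its pseudomonotone test operators are positive multiples of monotone operators, and the bang-bang controls in its applications are determined by signs. In each case the size of $Mx$ is immaterial. For bounded $C$, what matters is the set of *best responses*
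$$B_M(x):=\operatorname*{argmin}_{u\in C}\langle Mx,u\rangle ,$$
since $x$ solves (VIP) exactly when $x\in B_M(x)$. We ask whether a variational inequality in a Hilbert space can be solved from best responses alone, and how fast. Accuracy is measured by the gap
$$G_M(x):=\max_{u\in C}\langle Mx,x-u\rangle .$$

The simplest such method averages the past best responses. For matrix games this is fictitious play, whose convergence was proved by Robinson [3]. Shapiro [4] obtained the rate $O(n^{-1/(d-2)})$ for $d$ pure strategies in total. This guarantees a fixed accuracy only after a number of rounds exponential in $d$. Daskalakis and Pan [5] showed that, with adversarial tie-breaking, the exponent must deteriorate with $d$.

For variational inequalities, Hammond [6] conjectured convergence for strongly monotone operators on polytopes. Rates for saddle problems under additional assumptions appear in [7]. Hough [8] proved asymptotic convergence for monotone $C^1$ operators in finite dimension. Harks [9] obtained the rate $O(1/n)$ on a given polytope under a coercivity condition on the Jacobian at a solution. Polynomial rates are also known for Frank–Wolfe-type methods that use the values of the operator [10–12]. To our knowledge, no dimension-free rate was known for the plain iteration with general Lipschitz monotone operators and general bounded sets.

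We determine this rate. Suppose that $C$ has finite diameter $D$ and that $M$ has the same best responses as a monotone $L$-Lipschitz operator $A$. Then the plain iteration satisfies $G_A(x_n)\le 29LD^2/\ln(n+1)$ (Theorem 3.1). Conversely, every method that observes $N$ best responses leaves a gap of order $LD^2/\ln N$ on some high-dimensional problem (Theorem 3.4). Thus fictitious play is minimax optimal among best-response methods, up to an absolute constant.

A look-ahead step preserves this bound and gives $O(n^{-2/p})$ on $p$-uniformly convex sets (Theorem 3.3). We also solve (BVIP) without projections when $C$ is bounded, $M$ is monotone, $F$ is strongly monotone, and both are Lipschitz (Theorem 3.2). For zero-sum games at fixed accuracy, we replace the exponential Robinson–Shapiro bound by a polynomial one (Corollary 4.1).

Some ingredients have precedents. The gap is a known Lyapunov function for best-response dynamics in continuous time [13]. The use of the Hilbert matrix to extract a logarithm from a triangular sum goes back to [14]. Games in which the larger number wins were used for lower bounds in [15, 16].

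Section 2 collects the tools. Section 3 contains the algorithms, their analysis and the lower bound. Section 4 gives examples and applications, and Section 5 concludes.

## 2. PRELIMINARIES

A mapping $A:C\to\mathcal H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. It is *$\zeta$-strongly monotone*, where $\zeta>0$, if the left side is at least $\zeta\|x-y\|^2$.

We use the following classical facts [17]. Let $C$ be bounded and let $A$ be monotone and continuous. Then $\mathrm{VI}(C,A)$ is nonempty, closed and convex. It consists of the points $z\in C$ with $\langle Au,z-u\rangle\le0$ for all $u\in C$. Since $\langle Au,x-u\rangle\le G_A(x)$, it follows that
$$G_A(x_n)\to0\ \Longrightarrow\ \text{all weak cluster points of }\{x_n\}\text{ lie in }\mathrm{VI}(C,A). \tag{2.1}$$
Moreover, a variational inequality with a Lipschitz strongly monotone operator has exactly one solution.

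Let $|\cdot|$ be a norm on $\mathcal H$ with dual norm $|\cdot|_*$. We say that it has *transform constant* $\Gamma\ge\pi$ if
$$\Big|\sum_{j,k=0}^n\frac{\langle b_k,u_j\rangle}{j-k-\frac12}\Big|\le \Gamma\,(n+1)\max_k|b_k|_*\,\max_j|u_j| \tag{2.2}$$
for all $n$ and all vectors $b_k,u_j$.

**Lemma 2.1.**

(i) *Every Hilbert norm, including the absolute value on $\mathbb R$, has transform constant $\pi$.*

(ii) *The $\ell_1$ norm on $\mathbb R^d$ has transform constant $\mathrm e\,(2\ln d+8)$.*

*Proof.* (i) This is Hilbert's inequality. For real scalars, the sum in (2.2) equals
$$-\mathrm i\pi\int_0^1 \mathrm e^{-\mathrm i\pi t}\Big(\sum_j u_j\mathrm e^{2\pi \mathrm ijt}\Big)\Big(\sum_k b_k\mathrm e^{-2\pi \mathrm ikt}\Big)dt .$$
By Cauchy–Schwarz and Parseval, its modulus is at most $\pi(\sum u_j^2)^{1/2}(\sum b_k^2)^{1/2}$. For vectors, apply this to each coordinate in an orthonormal basis of their span and use Cauchy–Schwarz again.

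(ii) For $q\ge2$, convolution with the sequence $1/i$ (set to $0$ at $i=0$) has norm $\pi\cot(\pi/(2q))\le 2q$ on $\ell_q(\mathbb Z)$; see [18]. This sequence differs from $1/(i-\frac12)$ by a sequence of $\ell_1$ norm $4$. Hence convolution $T$ with $1/(i-\frac12)$ has norm at most $2q+4$.

Suppose that $\|u_j\|_1\le1$ and $\|b_k\|_\infty\le1$. Extend $\{b_k\}$ by zero and apply $T$ to each of its $d$ coordinates. By Hölder's inequality, the left side of (2.2) is at most
$$\sum_{j=0}^n\|(Tb)_j\|_q\le (n+1)^{1-1/q}(2q+4)\big(d(n+1)\big)^{1/q}.$$
Take $q=2+\ln d$. ∎

The next lemma uses Pólya's representation of a convex kernel as a mixture of triangular kernels. An *interval* means a set of consecutive integers.

**Lemma 2.2.** *Let $(Q_{jk})_{j,k=0}^n$ be a real matrix with $\sum_{j,k\in I}Q_{jk}\le0$ for every interval $I\subset\{0,\dots,n\}$. Then*
$$\sum_{j,k=0}^n \frac{Q_{jk}}{|j-k|+\frac12}\le0 .$$

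*Proof.* Put $f(i)=1/(i+\frac12)$ and $\mu_h=f(h-1)-2f(h)+f(h+1)\ge0$ for $h\ge1$. Summing by parts twice gives $f(i)=\sum_{h\ge1}\mu_h(h-i)_+$ for $i\ge0$.

Now $(h-|j-k|)_+$ is the number of intervals $J\subset\mathbb Z$ with $h$ elements that contain both $j$ and $k$. The sum in question is therefore a nonnegative combination of the block sums of $Q$ over the intervals $J\cap\{0,\dots,n\}$. ∎

## 3. MAIN RESULTS

We work under the following conditions.

**(C1)** The set $C\subset\mathcal H$ is closed and convex, with diameter $D\in(0,\infty)$.

**(C2)** There is a monotone $L$-Lipschitz operator $A:C\to\mathcal H$, with $L>0$, such that $B_M(x)=B_A(x)$ for all $x\in C$.

Best responses exist because $C$ is weakly compact. Condition (C2) implies $\mathrm{VI}(C,M)=\mathrm{VI}(C,A)$. It holds, for instance, if $Mx=g(x)Ax$ with an arbitrary function $g>0$. Such an $M$ is pseudomonotone but need not be monotone or continuous. The algorithms do not use $A$, $L$ or $D$.

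### 3.1. The first type of best-response methods

**Algorithm 3.1**

*Initialization:* Choose $x_0\in C$.

*Iterative Steps:* For $n=0,1,2,\dots$:

*Step 1.* Take any $v_n\in B_M(x_n)$.

*Step 2.* Put
$$x_{n+1}=\frac{nx_n+v_n}{n+1}. \tag{3.1}$$

The following lemma is the main step. It allows inexact responses and a slowly changing operator, so that it serves for all three algorithms of this paper.

**Lemma 3.1.** *Let $|\cdot|$ have transform constant $\Gamma$, and let $C$ have diameter at most $D$ in this norm. Let $x_k,v_k\in C$ satisfy (3.1). Let $a_k\in\mathcal H$, $K>0$ and $e_k\ge0$ be such that, for all indices and all $u\in C$,*

(a) $D|a_k-a_m|_*\le K$ *and* $kD|a_{k+1}-a_k|_*\le K$;

(b) $(k+1)\langle a_k,v_k-u\rangle\le K$;

(c) $mr\langle a_r-a_m,x_r-x_m\rangle\ge-(r-m)\sum_{k=m}^{r-1}e_k$ *whenever* $m<r$.

*Then, for every $n\ge1$,*
$$\sup_{u\in C}\langle a_n,x_n-u\rangle\le\frac{9\Gamma K}{\ln(n+1)}+\frac2n\sum_{k=0}^ne_k .$$

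*Proof.* Define
$$W_m(u)=m\langle a_m,x_m-u\rangle,\qquad \Phi_m=\sup_{u\in C}W_m(u),\qquad P_{jk}=W_{k+1}(v_j)-W_k(v_j).$$
Then $\Phi_m\ge0$ and $\Phi_0=0$. By (3.1),
$$W_{k+1}(u)-W_k(u)=\langle a_{k+1},v_k-u\rangle+k\langle a_{k+1}-a_k,x_k-u\rangle . \tag{3.2}$$
Conditions (a) and (b) give $\langle a_m,v_k-u\rangle\le2K$ for all $m,k$ and $u\in C$. In particular $|\langle a_m,v_k-v_j\rangle|\le2K$. Hence (3.2) yields
$$\Phi_{k+1}\le\Phi_k+3K,\qquad |P_{jk}|\le3K. \tag{3.3}$$

Fix $n\ge1$, and put $h_n=\sum_{i=1}^n1/i$ and $E=\sum_{k=0}^ne_k$. For $i\ge1$ let
$$\ell_i=\frac1{i-\frac12}+\frac1{i+\frac12}.$$
This sequence is decreasing, with $\ell_i\ge2/i$ and $\ell_1<3$. Comparing the coefficients of $P_{jk}$, we have
$$\underbrace{\sum_{0\le k<j\le n}\ell_{j-k}P_{jk}}_{S_1}=\underbrace{\sum_{j,k=0}^n\frac{P_{jk}}{|j-k|+\frac12}}_{S_2}+\underbrace{\sum_{j,k=0}^n\frac{P_{jk}}{j-k-\frac12}}_{S_3}. \tag{3.4}$$
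We bound $S_1$ from below by the best-response property, $S_2$ from above by monotonicity, and $S_3$ from above by (2.2).

*The sum $S_1$.* By (b), $W_j(v_j)\ge\Phi_j-K$. Also $W_m(v_j)\le\Phi_m$. Thus, for $0\le m<j$,
$$\sum_{k=m}^{j-1}\big[P_{jk}-(\Phi_{k+1}-\Phi_k)\big]=\big[W_j(v_j)-\Phi_j\big]+\big[\Phi_m-W_m(v_j)\big]\ge-K .$$
On $\{0,\dots,j-1\}$, the function $k\mapsto\ell_{j-k}$ is positive and increasing. It is therefore a nonnegative combination of the indicators of the sets $\{m,\dots,j-1\}$, with total weight $\ell_1$. Consequently,
$$\sum_{k<j}\ell_{j-k}P_{jk}\ge\sum_{k<j}\ell_{j-k}(\Phi_{k+1}-\Phi_k)-3K .$$
Sum over $j=1,\dots,n$ and telescope along each diagonal $j-k=i$. Using (3.3), we obtain
$$S_1\ge\sum_{i=1}^n\ell_i\Phi_{n+1-i}-3Kn\ge\sum_{i=1}^n\frac2i\big(\Phi_n-3K(i-1)\big)-3Kn\ge2h_n\Phi_n-9Kn. \tag{3.5}$$

*The sum $S_2$.* Let $I=\{m,\dots,r-1\}$. By (3.1), $\sum_{j\in I}v_j=rx_r-mx_m$. Hence
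$$\sum_{j\in I}(x_r-v_j)=-m(x_r-x_m),\qquad \sum_{j\in I}(x_m-v_j)=-r(x_r-x_m). \tag{3.6}$$
It follows from (3.6) and (c) that
$$\sum_{j,k\in I}P_{jk}=\sum_{j\in I}\big[W_r(v_j)-W_m(v_j)\big]=-mr\langle a_r-a_m,x_r-x_m\rangle\le\sum_{j,k\in I}e_k .$$
Lemma 2.2, applied to $Q_{jk}=P_{jk}-e_k$, gives
$$S_2\le\sum_{j,k=0}^n\frac{e_k}{|j-k|+\frac12}\le(2+2h_n)E\le4h_nE. \tag{3.7}$$

*The sum $S_3$.* Put $b_k=a_{k+1}-a_0+k(a_{k+1}-a_k)$. By (3.2),
$$P_{jk}=P_{0k}+\langle a_0,v_0-v_j\rangle+\langle b_k,v_0-v_j\rangle .$$
The first term depends only on $k$ and has modulus at most $3K$. The second depends only on $j$ and has modulus at most $2K$. To each we apply the scalar case of Lemma 2.1(i), with the other sequence equal to $1$. To the third we apply (2.2), noting that $D|b_k|_*\le2K$. This gives
$$S_3\le(5\pi+2\Gamma)K(n+1)\le14\Gamma Kn. \tag{3.8}$$

Inserting (3.5), (3.7) and (3.8) into (3.4), we get
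$$2h_n\Phi_n\le(14\Gamma+9)Kn+4h_nE .$$
Since $\Gamma\ge\pi$ and $h_n\ge\ln(n+1)$, the assertion follows. ∎

**Theorem 3.1.** *Under (C1) and (C2), every sequence generated by Algorithm 3.1 satisfies*
$$G_A(x_n)\le\frac{29LD^2}{\ln(n+1)},\qquad n\ge1. \tag{3.9}$$
*All its weak cluster points solve (VIP). If $A$ is strongly monotone, it converges strongly to the solution.*

*Proof.* Apply Lemma 3.1 with the Hilbert norm, $\Gamma=\pi$, $a_k=Ax_k$, $K=LD^2$ and $e_k=0$. Condition (a) holds because $\|x_{k+1}-x_k\|\le D/(k+1)$. Condition (b) holds because $v_k\in B_A(x_k)$, and (c) is monotonicity. As $9\pi<29$, we obtain (3.9).

The second claim follows from (2.1). If $A$ is $\zeta$-strongly monotone with solution $x^*$, then
$$\zeta\|x_n-x^*\|^2\le\langle Ax_n,x_n-x^*\rangle\le G_A(x_n)\to0. \qquad ∎$$

For the bilevel problem, we replace (C2) by the following condition.

**(C3)** On $C$, the operator $M$ is monotone and $L$-Lipschitz, and $F$ is $\zeta$-strongly monotone and $L_F$-Lipschitz.

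**Algorithm 3.2**

*Initialization:* Choose $x_0\in C$ and $\theta\in(0,1)$. Put $\alpha_n=(\ln(n+3))^{-\theta}$.

*Iterative Steps:* For $n=0,1,2,\dots$:

*Step 1.* Take any $v_n\in B_{M+\alpha_nF}(x_n)$.

*Step 2.* Define $x_{n+1}$ by (3.1).

**Theorem 3.2.** *Under (C1) and (C3), every sequence generated by Algorithm 3.2 converges in norm to the unique solution $x^*$ of (BVIP).*

*Proof.* Put $\rho=\sup_{x\in C}\|Fx\|<\infty$ and
$$a_k=Mx_k+\alpha_kFx_k,\qquad K=(L+L_F)D^2+\rho D,\qquad e_k=\rho D\,k(\alpha_k-\alpha_{k+1}).$$
We have $0<\alpha_k\le1$, and the mean value theorem gives $0\le k(\alpha_k-\alpha_{k+1})\le1/\ln(k+3)\le1$. Since
$$\|a_k-a_m\|\le(L+L_F)\|x_k-x_m\|+\rho|\alpha_k-\alpha_m| ,$$
condition (a) of Lemma 3.1 holds. Condition (b) follows from Step 1.

For $m<r$, the monotonicity of $M+\alpha_rF$ gives
$$\langle a_r-a_m,x_r-x_m\rangle\ge-\rho(\alpha_m-\alpha_r)\|x_r-x_m\| .$$
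By (3.6), $r\|x_r-x_m\|\le(r-m)D$. Also $m(\alpha_m-\alpha_r)\le\sum_{k=m}^{r-1}k(\alpha_k-\alpha_{k+1})$. These three inequalities give (c).

Since $\sum_{k\le n}1/\ln(k+3)=O(n/\ln n)$, Lemma 3.1 yields
$$g_n:=\max_{u\in C}\langle a_n,x_n-u\rangle=O(1/\ln n)=o(\alpha_n).$$
Hence $G_M(x_n)\le g_n+\alpha_n\rho D\to0$. By (2.1), all weak cluster points of $\{x_n\}$ lie in $\mathrm{VI}(C,M)$, and so $\limsup_n\langle Fx^*,x^*-x_n\rangle\le0$.

Finally, $\langle Mx_n,x_n-x^*\rangle\ge0$ implies $\langle Fx_n,x_n-x^*\rangle\le g_n/\alpha_n$. Therefore
$$\zeta\|x_n-x^*\|^2\le \frac{g_n}{\alpha_n}+\langle Fx^*,x^*-x_n\rangle ,$$
and $x_n\to x^*$. ∎

### 3.2. The second type of best-response methods

The next scheme adds a look-ahead step, as in the extragradient method [19].

**Algorithm 3.3**

*Initialization:* Choose $x_0\in C$.

*Iterative Steps:* For $n=0,1,2,\dots$:

*Step 1.* Take any $w_n\in B_M(x_n)$ and put $y_n=(nx_n+w_n)/(n+1)$.

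*Step 2.* Take any $v_n\in B_M(y_n)$.

*Step 3.* Define $x_{n+1}$ by (3.1).

It is faster when the feasible set is curved in the following sense.

**(C4)** There are $\kappa>0$ and $p\ge2$ such that, for all $u,v\in C$, the ball with center $(u+v)/2$ and radius $\frac{\kappa D}2(\|u-v\|/D)^p$ lies in $C$.

The case $p=2$ is strong convexity. A ball satisfies (C4) with $p=2$ and $\kappa=1/2$.

**Lemma 3.2.** *Assume (C1), (C2) and (C4). For Algorithm 3.3, put*
$$\varphi_n=\frac{nG_A(x_n)}{LD^2},\qquad t_n=\frac{\|v_n-w_n\|}D,\qquad s_n=\frac{\|v_n-w_{n+1}\|}D .$$
*Then*
$$\varphi_{n+1}-\varphi_n\le2t_ns_n-\kappa\big(\varphi_nt_n^p+\varphi_{n+1}s_n^p\big).$$

*Proof.* Let $w\in B_A(x)$ and $u\in C$. The minimum of $\langle Ax,\cdot\rangle$ over the ball in (C4) centered at $(u+w)/2$ is at least $\langle Ax,w\rangle$. This gives the usual scaling inequality (cf. [20]):
$$\langle Ax,u-w\rangle\ge\kappa D\|Ax\|\Big(\frac{\|u-w\|}D\Big)^p\ge\kappa\, G_A(x)\Big(\frac{\|u-w\|}D\Big)^p. \tag{3.10}$$
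By (3.1),
$$(n+1)G_A(x_{n+1})=n\langle Ax_{n+1},x_n-v_n\rangle+\Delta,\qquad \Delta:=(n+1)\langle Ax_{n+1},v_n-w_{n+1}\rangle. \tag{3.11}$$
Since $x_n-v_n=(n+1)(x_n-x_{n+1})$, monotonicity and (3.10) give
$$\langle Ax_{n+1},x_n-v_n\rangle\le\langle Ax_n,x_n-v_n\rangle=G_A(x_n)-\langle Ax_n,v_n-w_n\rangle\le(1-\kappa t_n^p)G_A(x_n).$$

Next, $\langle Ay_n,v_n-w_{n+1}\rangle\le0$ and $(n+1)(x_{n+1}-y_n)=v_n-w_n$. Hence
$$\Delta\le(n+1)\langle Ax_{n+1}-Ay_n,v_n-w_{n+1}\rangle\le LD^2t_ns_n .$$
On the other hand, (3.10) gives $\Delta\ge LD^2\kappa\varphi_{n+1}s_n^p$. Thus
$$\Delta=2\Delta-\Delta\le LD^2(2t_ns_n-\kappa\varphi_{n+1}s_n^p).$$
Substituting both estimates into (3.11) proves the lemma. ∎

**Theorem 3.3.** *Under (C1) and (C2), all conclusions of Theorem 3.1 hold for Algorithm 3.3. If (C4) also holds, then*
$$G_A(x_n)\le LD^2\Big(\frac3{(\kappa n)^{2/p}}+\frac2n\Big),\qquad n\ge1. \tag{3.12}$$

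*Proof.* For $u\in C$,
$$\langle Ax_k,v_k-u\rangle\le\langle Ax_k-Ay_k,v_k-u\rangle\le \frac{LD^2}{k+1}.$$
So condition (b) of Lemma 3.1 still holds with $K=LD^2$, and the proof of Theorem 3.1 applies.

Now assume (C4). Fix $n$ and put $\delta=(\kappa n)^{-2/p}$. Consider a step with $\varphi_{k+1}>\varphi_k$, and let $z=t_ks_k\le1$. Since $t_k^p+s_k^p\ge2z^{p/2}$, Lemma 3.2 gives
$$0<\varphi_{k+1}-\varphi_k\le2z\big(1-\kappa\varphi_kz^{p/2-1}\big).$$
If also $\varphi_k\ge n\delta$, then $\kappa\varphi_k\ge\delta^{1-p/2}$, and hence $(z/\delta)^{p/2-1}<1$. This is impossible for $p=2$ and forces $z<\delta$ for $p>2$.

Thus every step increases $\varphi_k$ by at most $2$, and by at most $2\delta$ when $\varphi_k\ge n\delta$. Since $\varphi_0=0$, there is a last index $k\le n$ with $\varphi_k<n\delta$. Summing from that index gives $\varphi_n\le3n\delta+2$, which is (3.12). ∎

### 3.3. Optimality of the logarithmic rate

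A *best-response method with budget $N$* chooses points $x_1,\dots,x_N\in C$ one after another, possibly at random. After choosing $x_t$, it is told the whole set $B_A(x_t)$, so tie-breaking plays no role. It then outputs a point $x_{N+1}\in C$. The method knows $C$ and $L$, and its computations are unrestricted.

**Theorem 3.4.** *Let $N\ge1$ and $L,D>0$. There is a polytope $C$ of diameter $D$, in a Euclidean space whose dimension depends only on $N$, with the following property. For every best-response method with budget $N$, there is an affine monotone $L$-Lipschitz operator $A$ such that, with probability at least $1/2$,*
$$G_A(x_{N+1})\ge\frac{LD^2}{16\lceil\log_2(N+2)\rceil}.$$

*Proof.* Put $d=\lceil\log_2(N+2)\rceil$. By scaling, it suffices to take $L=4$ and $D^2=2d$, and to obtain a gap of at least $1/2$.

*The set.* Consider a rooted tree of depth $d$ in which every internal node has $b$ children. The number $b$ will be chosen large in terms of $N$. The space has one coordinate for each node. For a leaf $u$, let $\chi_u$ be the indicator vector of the path from the root to $u$, and let $C$ be the convex hull of these vectors. Then $D^2=2d$. A point $x\in C$ corresponds to a probability distribution on the leaves, and its coordinate $x(\omega)$ is the mass of the leaves whose paths contain the node $\omega$.

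*The operator.* We mark a random binary subtree with binary words. The root receives the empty word. If a node carries a word $\omega$ of length less than $d$, choose an ordered pair of distinct children uniformly and independently, and mark them $\omega0$ and $\omega1$. We identify marked nodes with their words.

Order the words lexicographically, with a proper prefix preceding its extensions. Let $\lambda_0<\dots<\lambda_{2^d-1}$ be the marked leaves. For any leaf $u$, let $\omega(u)$ be the last word on its path. Define a skew-symmetric matrix $S$ by
$$\begin{aligned}\langle y,Sx\rangle=\sum_{|\omega|<d}\Big[&\big(y(\omega0)+y(\omega1)\big)x(\omega)-y(\omega)\big(x(\omega0)+x(\omega1)\big)\\&+y(\omega1)x(\omega0)-y(\omega0)x(\omega1)\Big].\end{aligned}$$
Each row and column has at most four nonzero entries, all equal to $\pm1$. Hence $\|S\|\le4$.

For $y=\chi_u$ and $x=\chi_{u'}$, the term indexed by $\omega$ vanishes unless both paths contain $\omega$. In that case, each path either leaves the marked subtree, moves to $\omega0$, or moves to $\omega1$. Rank these three choices in this increasing order. The term is then the sign of the difference of the two ranks. Consequently,
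$$\langle\chi_u,S\chi_{u'}\rangle=\begin{cases}1,&\omega(u)>\omega(u'),\\0,&\omega(u)=\omega(u'),\\-1,&\omega(u)<\omega(u').\end{cases} \tag{3.13}$$

Let $\eta=2^{-d-2}$. Let the vector $c$ have coordinate $\eta(2^d-i)$ at $\lambda_i$ and be zero elsewhere, so that $0\le\langle c,x\rangle\le1/4$ on $C$. Put
$$Ax=-Sx-c .$$
This operator is monotone and $4$-Lipschitz.

The set $B_A(x)$ is the convex hull of those $\chi_u$ that maximize the *gain* $\langle\chi_u,Sx+c\rangle$. An unmarked leaf $u$ is never a maximizer. Indeed, by (3.13) and the definition of $c$, any marked leaf extending $\omega(u)$ has a strictly larger gain.

*One query reveals at most one new leaf.* Let $1\le t\le N+1$, and note that $t\le2^d-1$. Denote by $m_t(x)$ the $x$-mass of the leaves $u$ for which $\omega(u)$ is not a prefix of any of $\lambda_0,\dots,\lambda_{t-1}$ (a word counts as its own prefix). Call $x$ *$t$-blind* if $m_t(x)<\eta/2$.

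Every leaf not counted in $m_t$ satisfies $\omega(u)<\lambda_t$. For a $t$-blind point $x$, (3.13) therefore gives $\langle\chi_{\lambda_t},Sx\rangle>1-\eta$. So the gain of $\lambda_t$ exceeds $1+\eta(2^d-t-1)$, which is an upper bound for the gain of each $\lambda_i$ with $i>t$. It follows that
$$B_A(x)=\operatorname{conv}\{\chi_{\lambda_i}:i\in I\}\quad\text{for some nonempty } I\subset\{0,\dots,t\}. \tag{3.14}$$
Since $\langle x,Sx\rangle=0$, a $t$-blind point also satisfies
$$G_A(x)\ge\langle Ax,x-\chi_{\lambda_t}\rangle\ge1-\eta-\tfrac14\ge\tfrac12. \tag{3.15}$$

*The queries are likely to be blind.* Condition on the positions of $\lambda_0,\dots,\lambda_{t-1}$ in the tree, and let $x\in C$ depend only on these positions. Every leaf counted in $m_t(x)$ has on its path a marked node that is not a prefix of these $t$ leaves, although its parent is. There are fewer than $2^{d+1}$ such nodes. Each is conditionally uniform over at least $b-1$ children of its parent, whose masses sum to at most $1$. Hence $\mathbb E\,m_t(x)\le2^{d+1}/(b-1)$, and Markov's inequality gives
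$$\mathbb P(x\text{ is not $t$-blind})\le\frac{2^{d+2}}{\eta(b-1)}. \tag{3.16}$$

Fix the random seed of the method. For $t\le N+1$, let $\mathbf I=(I_1,\dots,I_{t-1})$ be a sequence of nonempty sets $I_s\subset\{0,\dots,s\}$. Let $x_t(\mathbf I)$ be the point the method would choose after the answers $\operatorname{conv}\{\chi_{\lambda_i}:i\in I_s\}$, $s<t$. If the method is undefined on these answers, use a fixed point of $C$.

The point $x_t(\mathbf I)$ depends only on the positions of $\lambda_0,\dots,\lambda_{t-1}$, and the number of pairs $(t,\mathbf I)$ depends only on $N$. By (3.16) and the union bound, we can choose $b=b(N)$ so that, with probability at least $1/2$, every $x_t(\mathbf I)$ is $t$-blind.

On this event, (3.14) and induction on $t$ show that the actual point $x_t$ is one of the points $x_t(\mathbf I)$. In particular, $x_{N+1}$ satisfies (3.15). Averaging over the seed, we find one marking for which $G_A(x_{N+1})\ge1/2$ with probability at least $1/2$. ∎

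**Remark 3.1.**

- In the last construction, suppose that a method starts at $\chi_{\lambda_0}$ and stays in the convex hull of this point and the best responses found so far. Then $m_t(x_t)=0$ for all $t\le N+1$, by (3.14) and induction. The lower bound therefore applies even if such a method knows $A$. Line searches and fully corrective steps do not help.
- Theorem 3.4 does not apply to general methods that use the values of $A$, which can be much faster [10, 11].
- For $p=2$, the order $1/n$ in (3.12) is optimal even among deterministic methods that use values of $A$. For every such method with $n$ evaluations, there is an affine monotone $L$-Lipschitz operator in high dimension, with a zero within distance $R$ of the start, for which the output $x$ satisfies $\|Ax\|\ge c_0LR/n$ with an absolute constant $c_0>0$; see [21]. On the ball of radius $2R$ about the start, monotonicity gives $G_A(x)\ge R\|Ax\|$.

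## 4. EXAMPLES AND APPLICATIONS

### 4.1. Theoretical examples

**Example 4.1.** Assume (C1). Let $f=q/\ell$, where $q$ is convex with Lipschitz gradient and $\ell(x)=\langle b,x\rangle+b_0$ is positive on $C$. Then $M=\nabla f=A/\ell^2$ with $Ax=\ell(x)\nabla q(x)-q(x)b$. Convexity gives
$$\langle Ax,y-x\rangle\le\ell(x)q(y)-q(x)\ell(y).$$
Adding the same inequality with $x$ and $y$ interchanged shows that $A$ is monotone. It is Lipschitz because $C$ is bounded, so (C2) holds. This covers the operator of [1, Example 4.1] on every bounded closed convex subset of its domain.

**Example 4.2.** In [1, Example 4.2], $C$ is the ball of radius $r$ in $L^2[0,1]$ and $Mx=(R-\|x\|)x$ with $R>r$. Condition (C2) holds with $A$ the identity, and $G_A(x)\ge r\|x\|$. By (3.12), Algorithm 3.3 satisfies $\|x_n\|\le32r/n$.

**Example 4.3.** Let $C=C_1\times\dots\times C_m$ satisfy (C1), and let $A=(A_1,\dots,A_m)$ be monotone and Lipschitz. Then $M=(g_1A_1,\dots,g_mA_m)$ satisfies (C2) for arbitrary positive functions $g_i$ on $C$. Thus every block may be distorted by its own unknown factor, and (3.9) still depends only on $L$ and $D$.

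### 4.2. Application to optimal control problems and games

Let $C$ be the set of controls $u\in L^2([0,T],\mathbb R^m)$ with $|u_i(t)|\le1$ almost everywhere. A best response to $u$ is
$$v_i(t)=-\operatorname{sign}\,(Mu)_i(t).$$
Hence Algorithm 3.1 needs only the signs of the switching functions. If $M$ is monotone and $L$-Lipschitz, then (3.9) holds in $L^2$ itself, with $D^2=4mT$.

For the control problems of [1], $M$ is the gradient of a convex function, and faster Frank–Wolfe rates are classical. Theorem 3.1 also covers operators that are not gradients, such as those of open-loop zero-sum differential games whose payoff is convex–concave with Lipschitz gradient.

Finally, consider a zero-sum game with matrix $U\in[-1,1]^{d_1\times d_2}$, and put $d=d_1+d_2$. In simultaneous fictitious play, the first moves are arbitrary. Afterwards, each player chooses a best response to the empirical distribution of the opponent's past moves. Let $(\xi_n,\psi_n)$ be the empirical distributions after $n$ rounds.

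**Corollary 4.1.** *There is an absolute constant $c$ such that, for every tie-breaking rule and every $n\ge1$,*
$$\max_j\,(U^{\mathsf T}\xi_n)_j-\min_i\,(U\psi_n)_i\le c\,\frac{\ln d}{\ln(n+1)} .$$
*In particular, $(\xi_n,\psi_n)$ is an $\varepsilon$-equilibrium for all $n\ge d^{\,c/\varepsilon}$.*

*Proof.* Let $C$ be the product of the two simplices, which has $\ell_1$-diameter at most $D=4$. The operator $A(\xi,\psi)=(U\psi,-U^{\mathsf T}\xi)$ is monotone and satisfies $\|Ax-Ay\|_\infty\le\|x-y\|_1$.

Let $v_k$ be the pair of moves in round $k+1$, and put $x_0=v_0$ and $x_n=(\xi_n,\psi_n)$. Then (3.1) holds, and the quantity to be bounded is $G_A(x_n)$.

Lemma 3.1 applies in the $\ell_1$ norm with $a_k=Ax_k$, $K=16$ and $e_k=0$. Here (b) holds for $k\ge1$ because $v_k$ is a best response, and for $k=0$ because $\|a_0\|_\infty\le1$. Lemma 2.1(ii) now gives
$$G_A(x_n)\le\frac{144\,\mathrm e\,(2\ln d+8)}{\ln(n+1)} .$$
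Since $d\ge2$, the claim follows. ∎

**Remark 4.1.** For a fixed game and $n\to\infty$, Shapiro's bound [4] is the stronger one. For a fixed accuracy and growing $d$, Corollary 4.1 reduces the guaranteed number of rounds from exponential to polynomial.

## 5. CONCLUSIONS

We showed that $LD^2/\ln n$ is the optimal dimension-free order of the gap for best-response methods applied to Lipschitz monotone variational inequalities on bounded sets, and that plain averaging attains it. The same estimate gives a projection-free method for monotone bilevel problems and a polynomial bound for fictitious play at fixed accuracy. A look-ahead step gives the rate $O(1/n)$ on strongly convex sets.

Pseudomonotone operators are covered only when they satisfy (C2), and the bilevel theorem requires a monotone lower level. We do not know whether best responses suffice for all Lipschitz pseudomonotone operators.

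## REFERENCES

[1] The source paper, on four modified subgradient extragradient algorithms for bilevel pseudomonotone variational inequality problems in real Hilbert spaces.

[2] R. I. Boţ, E. Chenchene, E. R. Csetnek, D. A. Hulett, Fast diagonal methods for hierarchical variational inequalities, arXiv:2612.45819.

[3] J. Robinson, An iterative method of solving a game, Ann. of Math. 54 (1951).

[4] H. N. Shapiro, Note on a computation method in the theory of games, Comm. Pure Appl. Math. 11 (1958).

[5] C. Daskalakis, Q. Pan, A counter-example to Karlin's strong conjecture for fictitious play, FOCS, 2014.

[6] J. H. Hammond, Solving asymmetric variational inequality problems and systems of equations with generalized nonlinear programming algorithms, Ph.D. thesis, MIT, 1984.

[7] G. Gidel, T. Jebara, S. Lacoste-Julien, Frank–Wolfe algorithms for saddle point problems, AISTATS, 2017.

[8] M. Hough, Asymptotic convergence of the Frank–Wolfe algorithm for monotone variational inequalities, preprint, 2026.

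[9] T. Harks, Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes, arXiv:2610.17127.

[10] A. Juditsky, A. Nemirovski, Solving variational inequalities with monotone operators on domains given by linear minimization oracles, Math. Program. 156 (2016).

[11] Z. Chen, E. Mazumdar, Last-iterate convergence for generalized Frank–Wolfe in monotone variational inequalities, NeurIPS, 2024.

[12] J. Abernethy, K. A. Lai, K. Y. Levy, J.-K. Wang, Faster rates for convex-concave games, COLT, 2018.

[13] J. Hofbauer, W. H. Sandholm, Stable games and their dynamics, J. Econom. Theory 144 (2009).

[14] S. Kwapień, A. Pełczyński, The main triangle projection in matrix spaces and its applications, Studia Math. 34 (1970).

[15] E. Hazan, T. Koren, The computational power of optimization in online learning, STOC, 2016.

[16] B. H. Zhang, T. Sandholm, Exponential lower bounds on the double oracle algorithm in zero-sum games, IJCAI, 2024.

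[17] D. Kinderlehrer, G. Stampacchia, An Introduction to Variational Inequalities and Their Applications, Academic Press, 1980.

[18] R. Bañuelos, M. Kwaśnicki, On the $\ell^p$-norm of the discrete Hilbert transform, Duke Math. J. 168 (2019).

[19] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976).

[20] T. Kerdreux, A. d'Aspremont, S. Pokutta, Projection-free optimization on uniformly convex sets, AISTATS, 2021.

[21] T. Yoon, E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, ICML, 2021.
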